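\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newcommand{\PAL}{\mathsf{PAL}}
\newcommand{\OPAL}{\mathsf{OPAL}}
\newcommand{\Sfive}{\mathsf{S5}}
\newcommand{\atoms}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\DIA}{\Diamond}
\newcommand{\PD}[1]{\langle#1\rangle}
\newcommand{\der}{\Rightarrow}
\newcommand{\rn}[1]{\mathsf{#1}}
\newcommand{\eP}{\mathsf{e}_{[\cdot]}}
\newcommand{\kP}{\mathsf{k}_{[\cdot]}}
\newcommand{\kpP}{\mathsf{k}'_{[\cdot]}}
\newcommand{\kdP}{\mathsf{k}_{\langle\cdot\rangle}}
\newcommand{\pB}{\mathsf{p}_{\Box}}
\newcommand{\pD}{\mathsf{p}_{\DIA}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\irule}[3]{{\scriptstyle#1}\,\frac{#2}{#3}}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1:}\ }

\begin{document}
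\title{A Shorter Way Deep Inside\\ Public Announcement Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Shorter Way Deep Inside Public Announcement Logic}
\institute{}
\maketitle

\begin{abstract}
Public Announcement Logic (PAL) describes how knowledge changes when a true
statement is made public. Lerouvillois and Stra{\ss}burger recently gave a deep
inference system for single-agent PAL, and proved that it is sound, is complete,
and admits cut. Their argument passes through a calculus of dynamic
hypersequents and its cut elimination theorem. This paper gives a short direct
proof of the same result, by building a countermodel for every formula that has
no cut-free proof. The construction needs no auxiliary calculus, no
transformation of proofs, and no translation into announcement-free formulas. It
also shows that two of the rules are not needed for completeness, and it extends
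to any finite set of agents.
\end{abstract}

\section{Introduction}

Dynamic epistemic logics describe what agents know and how communication changes
it~\cite{DEL}. The basic example is Public Announcement Logic ($\PAL$), which
goes back to Plaza~\cite{plaza}. It adds to the modal logic $\Sfive$ formulas
$[A]B$, which say that if $A$ is true, then $B$ holds once all worlds refuting
$A$ have been deleted.

Besides its Hilbert system, $\PAL$ has tableaux~\cite{tableaux}, labelled
sequent calculi~\cite{nomura,wu}, and a calculus of \emph{dynamic
hypersequents}~\cite{LP}. Lerouvillois and Stra{\ss}burger~\cite{LS} added to
this list the system $\OPAL$. It is based on deep inference~\cite{guglielmi} in
the style of open deduction~\cite{GGP}, so its rules rewrite subformulas and it
has no syntax beyond formulas. Their main result is that $\OPAL$ is sound and
complete for single-agent $\PAL$, and that cut is admissible.

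As in earlier work on deep inference for modal logics~\cite{stouppa,brunnler},
completeness is obtained in~\cite{LS} from another calculus. One starts from the
completeness and cut elimination theorems for dynamic hypersequents~\cite{LP}.
One then simulates each of fifteen hypersequent rules in $\OPAL$, with the help
of a number of derived rules. This turns a hypersequent proof of $A$ into an
$\OPAL$ proof of $\Box A$, and two further inductions on derivations remove
the~$\Box$.

In this paper we replace all of these steps by one countermodel construction.
Maximal consistent sets are not available for this, because without cut we do
not know that provability is closed under modus ponens. Instead, we label worlds
with sets of formulas that are closed under derivations and under forming
conjunctions. We never have to show that these sets are consistent, since half
of the usual truth lemma is enough: \emph{a formula that is true at a world
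belongs to its label}. This half follows from three conditions on the labels,
none of which mentions announcements. The modal rules of $\OPAL$ provide a model
meeting these conditions, and the announcement rules say that the conditions
survive an update.

The ingredients have well-known sources. Proving cut admissibility by refuting
the formulas without a cut-free proof is a classical method, see
Sch\"utte~\cite{schutte}. An algebraic argument for the deep inference systems
$\mathsf{BV}$ and $\mathsf{MAV}$ is due to Atkey and Kokke~\cite{AK}. Our use of
prime theories, related by one condition for $\Box$ and one for $\DIA$, follows
Dunn's canonical model for positive modal logic~\cite{dunn}. Our three
operations on theories are adapted from the work of Balbiani et
al.~\cite{APAL,BvD} on arbitrary announcements, and the small derivations that
justify them occur in the treatment of tame contexts in~\cite{LS}. Wang and
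Cao~\cite{WC} also prove completeness of a Hilbert system for $\PAL$ without
eliminating announcements. Our contribution is to make such an argument work
with only the cut-free rules of~$\OPAL$.

Sections~\ref{sec:PAL} and~\ref{sec:OPAL} recall the logic and the proof system.
We prove soundness in Section~\ref{sec:sound}, completeness in
Section~\ref{sec:complete}, and cut admissibility in Section~\ref{sec:cut}.
Section~\ref{sec:agents} treats the multi-agent system, which~\cite{LS} leaves
for future work. The only result that we quote is the textbook
Theorem~\ref{thm:PAL}, and it serves only to exchange the words ``valid'' and
``theorem of $\PAL$''.

\section{Syntax and Semantics of $\PAL$}\label{sec:PAL}

We use the notation of~\cite{LS}. Fix a countable set $\atoms$ of \defn{atoms}.
A \defn{literal} is an atom $p$ or a negated atom $\bar p$, and the
\defn{formulas} are given by
\[
A,B::=\top\mid\bot\mid p\mid\bar p\mid A\wedge B\mid A\vee B\mid
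\Box A\mid\DIA A\mid[A]B\mid\PD AB .
\]
The \defn{negation} $\bar A$ is computed by De~Morgan duality. It exchanges
$\top$ with $\bot$, $p$ with $\bar p$, $\wedge$ with $\vee$, and $\Box$ with
$\DIA$, and it leaves announced formulas alone: $\overline{[A]B}=\PD A\bar B$
and $\overline{\PD AB}=[A]\bar B$. We write $A\to B$ for $\bar A\vee B$, and
$A\leftrightarrow B$ for $(A\to B)\wedge(B\to A)$. The \defn{size} of a formula
is the number of nodes of its syntax tree, a literal counting as one node. Thus
$A$ and $\bar A$ have the same size.

\begin{definition}
A \defn{model} $\M=\langle W,\sim,V\rangle$ consists of a set $W$ of worlds, an
equivalence relation $\sim$ on $W$, and a set $V(w)\subseteq\atoms$ for each
$w\in W$. The \defn{forcing relation} has the classical clauses for
$\top,\bot,\wedge,\vee$, together with
\[
\begin{array}{l@{\quad\mbox{iff}\quad}l}
\M,w\Vdash p & p\in V(w)\\
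\M,w\Vdash\bar p & p\notin V(w)\\
\M,w\Vdash\Box A & \M,v\Vdash A\mbox{ for every }v\sim w\\
\M,w\Vdash\DIA A & \M,v\Vdash A\mbox{ for some }v\sim w\\
\M,w\Vdash[A]B & w\notin W_A\mbox{ or }\M_A,w\Vdash B\\
\M,w\Vdash\PD AB & w\in W_A\mbox{ and }\M_A,w\Vdash B .
\end{array}
\]
Here $W_A=\{w\in W\mid\M,w\Vdash A\}$, and the \defn{updated model} $\M_A$ is
the restriction of $\M$ to $W_A$. A formula is \defn{valid} if it is forced at
all worlds of all models.
\end{definition}

The clauses come in dual pairs, so $\M,w\Vdash\bar A$ iff $\M,w\nVdash A$. We
write $\vdash_{\PAL}A$ if $A$ follows by modus ponens and $\Box$-necessitation
from the instances of classical tautologies, of the axioms of $\Sfive$, and of
the following schemes, in which $q$ is a literal, $\top$ or $\bot$:
\[
\begin{array}{l@{\qquad}l}
{[A]q}\leftrightarrow(A\to q) &
{[A](B\wedge C)}\leftrightarrow([A]B\wedge[A]C)\\
{[A]B}\leftrightarrow(A\to\PD AB) &
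{[A]\Box B}\leftrightarrow(A\to\Box[A]B)\\
{[A][B]C}\leftrightarrow[A\wedge[A]B]C .
\end{array}
\]
This is the standard Hilbert system, written in negation normal form.

\begin{theorem}[{\cite[Chapters~4 and~7]{DEL}}]\label{thm:PAL}
A formula $A$ is valid iff\/ $\vdash_{\PAL}A$.
\end{theorem}

\section{The Deep Inference System $\OPAL$}\label{sec:OPAL}

Figure~\ref{fig:OPAL} lists the rules of $\OPAL$. The relation $\equiv$ used
there is the least congruence on formulas that makes $\vee$ associative and
commutative with unit $\bot$. The system $\OPAL+\cut$ has the additional rule
\[
\irule{\cut}{A\wedge\bar A}{\bot}\;.
\]

\begin{figure}[t]
\small
\begin{gather*}
\irule{\top}{\top}{\top\wedge\top}\qquad
\irule{\rn{ai}}{\top}{\bar p\vee p}\qquad
\irule{\rn c}{A\vee A}{A}\qquad
\irule{\rn w}{\bot}{A}\\[1ex]
\irule{\rn s}{(A\vee C)\wedge(B\vee D)}{(A\vee B)\vee(C\wedge D)}\qquad
\irule{\equiv}{B}{A}\ \text{(if $A\equiv B$)}\\[3ex]
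\irule{\rn e}{\top}{\Box\top}\qquad
\irule{\rn k}{\Box(A\vee B)}{\Box A\vee\DIA B}\qquad
\irule{\rn k'}{\Box A\wedge\Box B}{\Box(A\wedge B)}\\[1ex]
\irule{\rn t}{A}{\DIA A}\qquad
\irule{\rn 4}{\Box A}{\Box\Box A}\qquad
\irule{\rn 5}{\DIA A}{\Box\DIA A}\\[3ex]
\irule{\eP}{q}{[A]q}\qquad
\irule{\kP}{[A](B\vee C)}{[A]B\vee\PD AC}\qquad
\irule{\kpP}{[A]B\wedge[A]C}{[A](B\wedge C)}\qquad
\irule{\kdP}{\PD AB}{[A]B}\\[1ex]
\irule{\pD}{\DIA\PD AB}{[A]\DIA B}\qquad
\irule{\pB}{\Box[A]B}{[A]\Box B}\qquad
\irule{\rn r}{A\wedge[A]B}{\PD AB}\qquad
\irule{\rn n}{\bar A}{[A]B}
\end{gather*}
\caption{The propositional, modal, and announcement rules of $\OPAL$~\cite{LS}.
In $\eP$, the formula $q$ is a literal, $\top$ or $\bot$.}
\label{fig:OPAL}
\end{figure}

Every formula is a \defn{derivation} from itself to itself. Larger derivations
are formed by joining two derivations with $\wedge$ or $\vee$, by prefixing one
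with a modality, or by linking the conclusion of one to the premise of another
with a rule instance. A trivial instance of $\equiv$ can serve as such a link, so
derivations compose. Only the existence of derivations matters to us, and it is
captured by the following relation.

\begin{definition}\label{def:der}
The relation $A\der B$, read \defn{$B$ is derivable from $A$}, is the least
reflexive and transitive relation on formulas such that
\begin{enumerate}
\item $A\der B$ for every rule instance with premise $A$ and conclusion $B$;
\item if $A\der B$ and $C\der D$, then $A\wedge C\der B\wedge D$ and
$A\vee C\der B\vee D$;
\item if $A\der B$, then ${\bigcirc}A\der{\bigcirc}B$ for each modality
${\bigcirc}\in\{\Box,\DIA,[C],\PD C\}$.
\end{enumerate}
We call $A$ \defn{provable}, and write $\vdash_{\OPAL}A$, if\/ $\top\der A$.
Allowing $\cut$ in the first clause defines $\der_{\cut}$ and
$\vdash_{\OPAL+\cut}$.
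\end{definition}

Disjunction is a least upper bound for $\der$, that is,
\begin{equation}\label{eq:join}
A\der A\vee B,\qquad B\der A\vee B,\qquad
\mbox{if $A\der C$ and $B\der C$ then $A\vee B\der C$.}
\end{equation}
The first two facts follow by $\rn w$ from $A\equiv A\vee\bot$ and
$B\equiv\bot\vee B$. For the third, we have $A\vee B\der C\vee C\der C$
by~$\rn c$.

\section{Soundness}\label{sec:sound}

Soundness is checked directly against the semantics. We include the cut from the
start.

\begin{theorem}\label{thm:sound}
If $A\der_{\cut}B$, then $A\to B$ is valid.
\end{theorem}

\begin{proof}
The relation ``$A\to B$ is valid'' is reflexive and transitive, and it satisfies
clauses 2 and~3 of Definition~\ref{def:der}. For $[C]$ and $\PD C$, this is
because a valid implication also holds in $\M_C$. It remains to check that each
rule preserves truth at a world $w$ of a model~$\M$.

This is clear for $\top,\rn{ai},\rn c,\rn w,\rn s$ and $\cut$. It holds for
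$\equiv$ because being forced at the same worlds of all models is a congruence
(note that $\M_A$ depends only on $W_A$). The rules $\rn e,\rn k,\rn k'$ are
sound for any accessibility relation, $\rn t$ uses reflexivity, and $\rn4,\rn5$
use that related worlds have the same equivalence class.

Consider the announcement rules. If $w\notin W_A$, then the premise of $\rn r$
is false, and the conclusions of the other seven rules are true. If $w\in W_A$,
then for every $E$, both $[A]E$ and $\PD AE$ mean $\M_A,w\Vdash E$. This settles
$\kP,\kpP,\kdP$ and $\rn r$, and also $\eP$, as updates do not change $V(w)$.
The premise of $\rn n$ is false. Finally, the premise and the conclusion of
$\pD$ (resp.\ $\pB$) both say that $\M_A,v\Vdash B$ for some (resp.\ every)
$v\in W_A$ with $v\sim w$.
\qed
\end{proof}

\begin{corollary}[Soundness]\label{cor:sound}
If\/ $\vdash_{\OPAL}A$, or even just\/ $\vdash_{\OPAL+\cut}A$, then $A$ is valid
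and\/ $\vdash_{\PAL}A$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:sound} with premise $\top$, and then
Theorem~\ref{thm:PAL}.
\qed
\end{proof}

\section{Completeness}\label{sec:complete}

All derivations in this section are cut-free. The first three lemmas produce the
worlds of the countermodel.

\begin{definition}
A \defn{theory} is a set $T$ of formulas that contains $\top$, contains $B$
whenever $A\in T$ and $A\der B$, and contains $A\wedge B$ whenever $A,B\in T$.
It is \defn{prime} if $A\vee B\in T$ implies $A\in T$ or $B\in T$. We put
\begin{gather*}
T/D=\{B\mid D\vee B\in T\},\qquad T/\Box=\{B\mid\Box B\in T\},\\
T/[A]=\{B\mid[A]B\in T\}.
\end{gather*}
\end{definition}

\begin{lemma}\label{lem:theory}
The provable formulas form a theory. If $T$ is a theory, then so are $T/D$,
$T/\Box$ and $T/[A]$, for all formulas $D$ and $A$.
\end{lemma}

\begin{proof}
If $A$ and $B$ are provable, then $\top\der\top\wedge\top\der A\wedge B$, which
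gives the first claim. The three other sets are closed under $\der$ by
clauses 2 and~3 of Definition~\ref{def:der}. They contain $\top$ by
\eqref{eq:join}, $\rn e$ and $\eP$, respectively. Closure under conjunction
follows for $T/\Box$ from $\rn k'$, for $T/[A]$ from $\kpP$, and for $T/D$ from
$\rn s$ and $\rn c$:
\[
(D\vee B)\wedge(D\vee C)\;\der\;(D\vee D)\vee(B\wedge C)\;\der\;
D\vee(B\wedge C).
\]
\qed
\end{proof}

\begin{lemma}\label{lem:prime}
Let $T$ be a theory and $B\notin T$. There is a prime theory $P\supseteq T$ with
$B\notin P$ such that
\begin{equation}\label{eq:min}
\mbox{for every $C\in P$ there is a formula $D\notin T$ with $D\vee C\in T$.}
\end{equation}
\end{lemma}

\begin{proof}
Enumerate all formulas as $C_1,C_2,\ldots$ and put $D_0=B$. Let
$D_n=D_{n-1}\vee C_n$ if this formula is not in $T$, and $D_n=D_{n-1}$
otherwise. Then no $D_n$ is in $T$, and $D_0\der D_1\der\cdots$. Hence
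$T\subseteq T/D_0\subseteq T/D_1\subseteq\cdots$ is a chain of theories. Its
union $P$ is a theory that satisfies~\eqref{eq:min}. We claim that
\[
C\notin P\quad\mbox{iff}\quad C\der D_n\mbox{ for all large }n .
\]
If $C=C_m$ is not in $P$, then $D_{m-1}\vee C\notin T$, so
$C\der D_m\der D_n$ for $n\ge m$. If $C\in P$, then $D_n\vee C\in T$ for all
large $n$. For these $n$ we cannot have $C\der D_n$, as \eqref{eq:join} would
give $D_n\in T$. This proves the claim.

The claim gives $B\notin P$. Together with \eqref{eq:join}, it shows that
$C,C'\notin P$ implies $C\vee C'\notin P$, so $P$ is prime.
\qed
\end{proof}

\begin{lemma}\label{lem:cluster}
Every prime theory $R$ belongs to a set $\Cl(R)$ of prime theories such that,
for every formula $B$:
\begin{enumerate}
\item if $B$ is in every member of $\Cl(R)$, then $\Box B$ is in every member;
\item if $B$ is in some member of $\Cl(R)$, then $\DIA B$ is in every member.
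\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Cl(R)$ consist of $R$ and of all prime theories $P$ with
\begin{equation}\label{eq:cluster}
R/\Box\;\subseteq\;P\;\subseteq\;\{C\mid\DIA C\in R\}.
\end{equation}
If $\Box B\in R$, then $\Box B\in R/\Box$ by the rule $\rn4$, so $\Box B$ is in
every member. By the rule $\rn5$, the same holds for $\DIA B$. It therefore
suffices to show $\Box B\in R$ in the first statement, and $\DIA B\in R$ in the
second.

For the first, suppose that $\Box B\notin R$. Lemma~\ref{lem:prime}, applied to
$R/\Box$, gives a prime theory $P\supseteq R/\Box$ with $B\notin P$. Let
$C\in P$. By~\eqref{eq:min} there is a $D$ with $\Box D\notin R$ and
$\Box(D\vee C)\in R$. The rule $\rn k$ gives $\Box D\vee\DIA C\in R$, and so
$\DIA C\in R$ because $R$ is prime. Thus $P$ is a member of $\Cl(R)$ that does
not contain~$B$.

For the second, let $B\in P\in\Cl(R)$. Then $\DIA B\in R$, by the rule $\rn t$
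if $P=R$, and by~\eqref{eq:cluster} otherwise.
\qed
\end{proof}

We next show that the two properties in Lemma~\ref{lem:cluster}, together with a
condition on literals, place every true formula in the theory of its world.

\begin{definition}\label{def:label}
Let $\M$ be a model. A family $(T_w)_{w\in W}$ of theories \defn{covers} a
formula $A$ if $A\in T_w$ whenever $\M,w\Vdash A$. It is a \defn{labelling} of
$\M$ if, for all worlds $w$ and formulas $B$:
\begin{description}
\item[\textup{(L1)}] it covers every literal;
\item[\textup{(L2)}] if $B\in T_v$ for every $v\sim w$, then $\Box B\in T_w$;
\item[\textup{(L3)}] if $B\in T_v$ for some $v\sim w$, then $\DIA B\in T_w$.
\end{description}
\end{definition}

The theories of a labelling need not be prime, and they may contain a formula
together with its negation.

\begin{lemma}\label{lem:update}
If a labelling $(T_w)_{w\in W}$ of $\M$ covers $A$ and $\bar A$, then
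$(T_w/[A])_{w\in W_A}$ is a labelling of $\M_A$.
\end{lemma}

\begin{proof}
These sets are theories by Lemma~\ref{lem:theory}. Let $w\in W_A$.

(L1) A literal $q$ forced at $w$ in $\M_A$ is forced at $w$ in $\M$. So
$q\in T_w$, and $[A]q\in T_w$ by $\eP$.

(L2) Suppose that $[A]B\in T_v$ for every $v\sim w$ in $W_A$. For $v\sim w$
outside $W_A$ we have $\bar A\in T_v$, so again $[A]B\in T_v$, by $\rn n$. Hence
$\Box[A]B\in T_w$ by (L2) for $\M$, and $[A]\Box B\in T_w$ by $\pB$.

(L3) Suppose that $[A]B\in T_v$ for some $v\sim w$ in $W_A$. We also have
$A\in T_v$, so $\PD AB\in T_v$ by $\rn r$. Hence $\DIA\PD AB\in T_w$ by (L3) for
$\M$, and $[A]\DIA B\in T_w$ by~$\pD$.
\qed
\end{proof}

\begin{lemma}\label{lem:truth}
Every labelling of every model covers every formula.
\end{lemma}

\begin{proof}
We use induction on the size of the formula, for all models and labellings at
once. Literals are covered by (L1), every theory contains $\top$, and $\bot$ is
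never forced. The cases of $\wedge$, $\vee$, $\Box$ and $\DIA$ follow from the
induction hypothesis by closure under conjunction, \eqref{eq:join}, (L2) and
(L3), respectively.

Consider $[A]B$ and $\PD AB$. By the induction hypothesis the labelling covers
$A$ and $\bar A$. So Lemma~\ref{lem:update} gives a labelling of $\M_A$, which
covers $B$, again by the induction hypothesis. Therefore, if $w\in W_A$ and
$\M_A,w\Vdash B$, then $T_w$ contains $A$ and $[A]B$, and by $\rn r$ also
$\PD AB$. The only remaining case is that $[A]B$ is forced at a world
$w\notin W_A$. Then $\bar A\in T_w$, and $[A]B\in T_w$ by~$\rn n$.
\qed
\end{proof}

\begin{theorem}\label{thm:complete}
If $A$ is valid, then\/ $\vdash_{\OPAL}A$.
\end{theorem}

\begin{proof}
Suppose that $A$ is not provable. By Lemmas~\ref{lem:theory}
and~\ref{lem:prime}, there is a prime theory $R$ with $A\notin R$. Let $\M$ have
the set of worlds $\Cl(R)$, with any two worlds related and $V(P)=P\cap\atoms$.
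Put $T_P=P$. Conditions (L2) and (L3) hold by Lemma~\ref{lem:cluster}. Atoms are
covered by the definition of $V$. If $p\notin P$, then $\bar p\in P$, because
$P$ is prime and contains $\bar p\vee p$ by $\rn{ai}$. So (L1) holds too. Since
$A\notin R$, Lemma~\ref{lem:truth} gives $\M,R\nVdash A$.
\qed
\end{proof}

\begin{corollary}[Completeness]\label{cor:complete}
If\/ $\vdash_{\PAL}A$, then\/ $\vdash_{\OPAL}A$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:PAL} and~\ref{thm:complete}.
\qed
\end{proof}

\begin{remark}
Two features distinguish this proof from the constructions on which it is
modelled. First, Dunn's logic~\cite{dunn} can pass from $\DIA(A\vee B)$ to
$\DIA A\vee\DIA B$, whereas $\OPAL$ has no such rule. Property~\eqref{eq:min}
lets us do without it. Second, the truth lemma of~\cite{APAL} carries a list of
announcements, and that of~\cite{BvD} uses the reduction axioms with a weighted
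measure on formulas. Since labellings survive updates, we need neither device,
and nested announcements are not a separate case.
\end{remark}

\section{Cut Admissibility}\label{sec:cut}

We proved soundness with cut and completeness without it. This gives cut
admissibility, and with it the whole main result of~\cite{LS}.

\begin{theorem}\label{thm:main}
For every formula $A$ of single-agent $\PAL$,
\[
\vdash_{\OPAL}A\quad\mbox{iff}\quad\vdash_{\OPAL+\cut}A\quad\mbox{iff}\quad
A\mbox{ is valid}\quad\mbox{iff}\quad\vdash_{\PAL}A .
\]
\end{theorem}

\begin{proof}
The first condition trivially implies the second. The second implies the third
by Theorem~\ref{thm:sound}, and the third implies the first by
Theorem~\ref{thm:complete}. The last equivalence is Theorem~\ref{thm:PAL}.
\qed
\end{proof}

\begin{corollary}\label{cor:redundant}
Removing the rules $\kP$ and $\kdP$ from $\OPAL$ does not change the set of
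provable formulas.
\end{corollary}

\begin{proof}
Neither rule is used in~\eqref{eq:join} or in Section~\ref{sec:complete}, so the
smaller system still proves every valid formula.
\qed
\end{proof}

\section{Several Agents}\label{sec:agents}

Now fix a finite set of agents. Each agent $a$ has modalities $\Box_a$ and
$\DIA_a$, interpreted by an equivalence relation $\sim_a$, and an update
restricts all these relations. As proposed in~\cite{LS}, let $\OPAL_m$ be the
system with one copy of the rules
$\rn e,\rn k,\rn k',\rn t,\rn4,\rn5,\pD,\pB$ for each agent.

\begin{theorem}\label{thm:agents}
For every multi-agent formula $A$, we have\/ $\vdash_{\OPAL_m}A$ iff\/
$\vdash_{\OPAL_m+\cut}A$ iff $A$ is valid.
\end{theorem}

\begin{proof}
Require (L2) and (L3) for each agent. Theorem~\ref{thm:sound} and the five
lemmas of Section~\ref{sec:complete} keep their proofs, with indices added. In
particular, Lemma~\ref{lem:cluster} gives a set $\Cl_a(P)$ for each agent $a$
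and each prime theory $P$. Only the model in Theorem~\ref{thm:complete} has to
change, and we obtain it by gluing these sets into a tree.

Let $A$ be unprovable, and let $R$ be a prime theory with $A\notin R$. A world
is a sequence $w=(R_0,a_1,R_1,\ldots,a_n,R_n)$ with $n\ge0$, where $R_0=R$, each
$R_i$ with $i\ge1$ lies in $\Cl_{a_i}(R_{i-1})$, and consecutive agents are
different. Put $T_w=R_n$ and $V(w)=T_w\cap\atoms$. Let $w^a$ be $w$ without its
last two entries if $n\ge1$ and $a_n=a$, and let $w^a=w$ otherwise. Define
$v\sim_a w$ iff $v^a=w^a$.

The $\sim_a$-class of $w$ consists of $u=w^a$ and of the sequences $(u,a,P)$
with $P\in\Cl_a(T_u)$. Since $T_u\in\Cl_a(T_u)$, the labels occurring in this
class are exactly the members of $\Cl_a(T_u)$. So (L2) and (L3) hold by
Lemma~\ref{lem:cluster}, and (L1) holds as before because all labels are prime.
By Lemma~\ref{lem:truth}, $A$ is false at the world~$(R)$.
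\qed
\end{proof}

\section{Conclusion}

We have obtained soundness, completeness and cut admissibility for $\OPAL$ from
a direct check of the rules and one countermodel construction. Two directions
remain open here.

\runin{Syntactic cut elimination}
Our argument shows that a cut-free proof exists. It does not construct one by
rewriting a given proof with cuts, and it gives no bound on its size. The
internal cut elimination procedure asked for in~\cite{LS} is therefore still to
be found. By Corollary~\ref{cor:redundant}, such a procedure could aim to remove
$\kP$ and $\kdP$ as well.

\runin{Other epistemic actions}
The construction of the model does not use the announcement rules. For a system
with other updates, such as the action models of~\cite{DEL}, one can thus try to
keep Lemmas~\ref{lem:prime} and~\ref{lem:cluster}, and to read off the new rules
from what is needed for an analogue of Lemma~\ref{lem:update}.

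\end{document}
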